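\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\noindent}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\begin{center}
{\LARGE Causal mediation analysis with data-driven bias bounds:\\[4pt] honest and adaptive confidence intervals}

\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} {\small This paper asks how much must be assumed about nuisance parameters to obtain valid and efficient confidence intervals for natural direct and indirect effects. Double machine learning assumes convergence rates for these parameters. We show that much of this assumption can be replaced by a bias bound computed from the data. The efficient score contains two pairs of nuisance functions. We only require that one member of each pair, which need not be identified in advance, has H\"older smoothness $b$ times its dimension. Our interval has uniform asymptotic coverage in this model. If $b>1/4$, it agrees to first order with the efficient Wald interval whenever the other functions happen to have a smoothness ratio $a>0$ with $a+b>1/2$. No value of $a$ is assumed or used. Both thresholds are sharp. In particular, for $b<1/4$ no honest interval has root-$n$ length at even one interior distribution, while root-$n$ length throughout the model requires $b\geq1/2$. The same interval remains valid where the efficient score of the indirect effect vanishes. For $b>1/4$ and smooth distributions of this kind, it shrinks at rate $n^{-4b/(1+4b)+o(1)}$, which is faster than root-$n$, and this exponent is optimal.}

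\section{Introduction}

Mediation analysis splits the effect of a treatment into a part transmitted by an intermediate variable and a remaining direct part, see Robins and Greenland (1992) and Pearl (2001). Under selection on observables, both parts can be estimated from the efficient score of Tchetgen Tchetgen and Shpitser (2012). Farbmacher, Huber, Laff\'ers, Langen, and Spindler (2020) rewrite this score in terms of two outcome regressions and two propensity scores, so that no mediator density is needed. Using the double machine learning framework of Chernozhukov et al.\ (2018), they obtain asymptotic normality when certain products of the errors in these four functions are $o(n^{-1/2})$.

Two difficulties remain. First, the rate conditions are assumed. If they fail, the Wald interval stays short but may miss the effect. Second, the score of the indirect effect vanishes when the treatment does not move the mediator and the mediator does not move the outcome. A bias of order $o(n^{-1/2})$ can then exceed the standard error, so even correct rate conditions do not justify the interval. This matters whenever a study concludes that there is little or no mediation, as in the application of Farbmacher et al.\ (2020). One would like an interval that is \emph{honest}, meaning uniformly valid over a large model, and \emph{adaptive}, meaning short when the actual distribution is favorable.

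Some restriction is unavoidable, see Robins and Ritov (1997). To describe what is known, call the H\"older exponent of a function divided by its dimension its \emph{smoothness ratio}. For the average treatment effect, root-$n$ estimation requires that the ratios of the outcome regression and the propensity score sum to at least $1/2$ (Robins et al., 2009). Above this threshold, higher-order estimators are efficient (Robins et al., 2008; Liu et al., 2017). Point estimators can adapt to unknown ratios (Liu et al., 2021), but the validity of the associated root-$n$ intervals rests on assuming that the sum is large enough. Methods that leave the propensity score unrestricted put the whole burden on the outcome regression. In H\"older classes they need a ratio of at least $1/2$, see Hirshberg and Wager (2021) and Gu et al.\ (2026). Armstrong and Koles\'ar (2021) show that this is necessary if coverage must hold conditionally on treatments and covariates. The doubly robust inference of Benkeser et al.\ (2017) and Bonvini et al.\ (2024) tolerates an inconsistent learner, but imposes conditions on further regressions.

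Our first contribution is to show that for unconditional coverage, the ratio that has to be \emph{assumed} is only $1/4$. The score contains two pairs of nuisance functions. We construct an interval that is honest if one member of each pair has ratio $b$. The other members and all densities may be arbitrarily rough. If the other members actually have ratio $a>0$ and
\begin{equation}\label{main}
b+\min(a,b)>1/2,
\end{equation}
the interval is asymptotically the efficient Wald interval, although it does not use $a$. For instance, if only the outcome regressions are assumed to have two bounded derivatives, efficient honest inference at smooth distributions is possible in up to seven dimensions. The condition $b>1/2$ allows three. To our knowledge this is new even for the average treatment effect, which is covered as a special case.

Second, we prove that \eqref{main} is sharp: if the inequality is reversed, no honest interval has root-$n$ length over these distributions. Third, we determine the optimal length at smooth distributions where the score of the indirect effect vanishes. It is $n^{-\kappa(b)+o(1)}$, with
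\[
\kappa(b)=\min\Big\{2b,\ \frac{4b}{1+4b}\Big\},
\]
and our interval attains it without being told that the score vanishes. For inference at such points in finite-dimensional problems, see Bei and Navjeevan (2026).

The idea is to measure how far Neyman orthogonality fails at the fitted nuisance functions. Each leading bias term is the inner product of the error in a smooth function with the mean of a derivative of the score. That derivative is observed. At a resolution of $l$ cells, the norm of its mean can be bounded from the data up to $l^{1/4}n^{-1/2}$. This stays informative until $l$ reaches $n^2$, far beyond the resolution at which functions can be estimated. The smooth function contributes at most $l^{-b}$ at that resolution. The bias that can escape detection is therefore about $l^{1/4-b}n^{-1/2}$, which explains the threshold. The form of the score in Farbmacher et al.\ (2020) is what lets us carry this out for mediation. Written in terms of odds and inverse probabilities, it is affine in each of four functions, and each of them solves a linear conditional moment equation.

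Several ingredients have precedents. The detection limit and the random-sign priors come from nonparametric testing, see Ingster and Suslina (2003). Robins and van der Vaart (2006) and Cai and Low (2006) estimate squared errors to build adaptive confidence balls, in contrast to the impossibility result of Low (1997) for intervals for a density at a point. Such balls do not suffice here, as an unrestricted function has no shrinking honest ball. Liu, Mukherjee, and Robins (2020) use related $U$-statistics to detect bias in double machine learning. Their tests can refute nominal coverage, but do not establish it. Fitting undersmoothed nuisance functions on separate samples follows Newey and Robins (2018). Our recursion for these fits is a stochastic-gradient version of the series correction in Liu et al.\ (2017). The second of our lower bounds adapts Robins et al.\ (2009).

Section 2 defines the effects, and Section 3 states the assumptions and the score. Section 4 constructs the interval and gives its coverage and length. Section 5 contains the lower bounds, and Section 6 concludes. All proofs are in the appendix.

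\section{Definition of the effects and of honest intervals}

Let $D\in\{0,1\}$ be the treatment, $M$ the mediator, $Y$ the outcome, and $X$ the pre-treatment covariates. We observe $n$ independent copies of $W=(Y,M,D,X)$ with law $P$. With potential mediators $M(d)$ and potential outcomes $Y(d,m)$, where $M=M(D)$ and $Y=Y(D,M)$, write
\[
\Psi_{dd'}=E[Y(d,M(d'))],\qquad d,d'\in\{0,1\}.
\]
The total effect and the natural direct and indirect effects are
\[
\Delta=\Psi_{11}-\Psi_{00},\qquad \theta(d)=\Psi_{1d}-\Psi_{0d},\qquad \delta(d)=\Psi_{d1}-\Psi_{d0}.
\]
We let $\tau=\tau(P)$ denote any one of them. It is always a difference of two counterfactuals.

Fix $\alpha\in(0,1)$ and let $z$ be the $1-\alpha/2$ standard normal quantile. A sequence of intervals $CI_n$ is \emph{honest} over a set of laws $\mathcal P$ if
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ \Pr\nolimits_P\big(\tau(P)\in CI_n\big)\geq1-\alpha.
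\]

\section{Assumptions and identification}

The first assumption is the usual one, see Imai, Keele, and Yamamoto (2010). It only serves to give the estimands their causal meaning.

\head{Assumption 1 (sequential conditional independence):}
For all $d,d',m$, we have $\{Y(d,m),M(d')\}\perp D\mid X$ and $Y(d,m)\perp M\mid D,X$.

\head{Assumption 2 (bounded outcome and common support):}
$Y\in[0,1]$, $X\in[0,1]^{q_X}$, and $M\in\mathcal M=\mathcal L\times[0,1]^{q_M}$, where $\mathcal L$ is finite, $q_X\geq1$, and $q_M\geq0$. Let $\nu$ be the uniform distribution on $\mathcal M\times[0,1]^{q_X}$. For both $d$, the measure $\Pr(D=d,(M,X)\in\cdot\,)$ has a $\nu$-density $\pi_d$ with $\epsilon\leq\pi_d\leq1/\epsilon$.

\medskip
The mediator may thus be discrete, continuous, or a vector of both types. The densities are unknown and need not be continuous. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$.

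Fix $(d,d')$ and set $I=1\{D=d\}$ and $I'=1\{D=d'\}$. Let $p_d(\cdot)=\Pr(D=d\mid\cdot\,)$. The nuisance parameter $\eta=(\eta_1,\eta_2,\eta_3,\eta_4)=(\mu,\rho,\omega,w)$ consists of
\begin{align*}
\mu(M,X)&=E[Y\mid D=d,M,X], & \rho(M,X)&=p_{d'}(M,X)/p_d(M,X),\\
\omega(X)&=E[\mu(M,X)\mid D=d',X], & w(X)&=1/p_{d'}(X).
\end{align*}
We denote the argument of $\eta_j$ by $Z_j$ and its number of continuous coordinates by $q_j$. Hence $Z_1=Z_2=(M,X)$ and $Z_3=Z_4=X$. Under Assumptions 1 and 2, $\Psi_{dd'}=E[\omega(X)]=E[\psi(W,\eta)]$, where
\begin{equation}\label{score}
\psi(W,\eta)=w\,\big[I\rho\,(Y-\mu)+I'(\mu-\omega)\big]+\omega.
\end{equation}
For $d'=1-d$, this is the alternative score of Farbmacher et al.\ (2020). For $d'=d$, we have $\rho=1$ and obtain the usual doubly robust score. Let $\phi$ be the difference of the scores of the two counterfactuals in $\tau$. Its variance $\sigma^2=\sigma^2(P)$ is the nonparametric efficiency bound (Tchetgen Tchetgen and Shpitser, 2012).

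The partial derivatives $G_j(W,\eta)=\partial\psi/\partial\eta_j$ are
\begin{equation}\label{G}
\begin{aligned}
G_1&=w(I'-I\rho), & G_2&=wI(Y-\mu),\\
G_3&=1-wI', & G_4&=I\rho(Y-\mu)+I'(\mu-\omega).
\end{aligned}
\end{equation}
Neyman orthogonality says that $E[G_j\mid Z_j]=0$ at the true $\eta$.

For $a>0$, a function of $Z_j$ belongs to $\mathcal H(a)$ if its H\"older norm of order $aq_j$ in the continuous coordinates is at most $L$, at every value of the discrete coordinate. We allow starting values $\eta_j^0$, which are arbitrary functions of $Z_j$ bounded by $L$. They may be zero. They may also be machine learning fits from a separate sample, on which we then condition.

\head{Assumption 3 (one smooth function in each pair):}
For a given $b>0$ and each of the two counterfactuals in $\tau$, we have $\eta_j-\eta_j^0\in\mathcal H(b)$ for at least one $j\in\{1,2\}$ and for at least one $j\in\{3,4\}$.

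\medskip
Let $\mathcal P_b$ be the set of laws satisfying Assumptions 2 and 3. With zero starting values, Assumption 3 asks that $\mu$ or $p_d(M,X)$ is smooth, and that $\omega$ or $p_d(X)$ is smooth. The researcher need not know which. For a discrete mediator it holds, with a suitable $L$, if any two of the outcome mean, the mediator probabilities, and the treatment probability are smooth. This is the familiar pattern of multiple robustness. Alternatively, a researcher who assumes smooth $\mu$ and $\omega$ and starts them at zero may use any bounded learners for $\rho$ and $w$, including inconsistent ones.

\section{Estimation with a data-driven bias bound}

Let $k$ be a power of two. Divide each continuous coordinate of $Z_j$ into $2^{\lfloor(\log_2k)/q_j\rfloor}$ equal intervals and keep the discrete values apart. This gives of order $k$ cells. Let $V_{jk}$ be the space of functions of $Z_j$ that are polynomials of degree less than $bq_j$ on each cell. These spaces increase with $k$. Let $\Pi_{jk}$ be the orthogonal projection on $V_{jk}$ in $L^2(\nu)$, and $K_{jk}$ its kernel, which is known. We use
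\[
\gamma=\frac1{\log n},\qquad J=\lceil\log^3n\rceil,\qquad N=\Big\lfloor\frac n{\log^4n}\Big\rfloor,\qquad \lambda=\exp\{(\log\log n)^2\}.
\]
The factor $\lambda=n^{o(1)}$ eventually exceeds every power of $\log n$. It absorbs all unknown constants, so that $\epsilon$ and $L$ are not needed. Let $\mathcal K$ be the set of powers of two in $[1,n/\lambda]$, and $\bar l$ the smallest power of two that is at least $n^2$. A \emph{batch} is a set of $N$ observations, and different batches are disjoint.

Each $\eta_j$ solves $E[T_j-A_j\eta_j(Z_j)\mid Z_j]=0$, where
\[
(A_1,T_1)=(I,IY),\quad (A_2,T_2)=(I,I'),\quad (A_3,T_3)=\big(I',\,I\rho(Y-\mu)+I'\mu\big),\quad (A_4,T_4)=(I',1).
\]
Given batches $\mathcal B_1,\dots,\mathcal B_J$, start from $f_0=\eta_j^0$, compute
\begin{equation}\label{rec}
f_t=f_{t-1}+\frac\gamma N\sum_{i\in\mathcal B_t}K_{jk}(\cdot,Z_{ji})\,\big[T_{ji}-A_{ji}f_{t-1}(Z_{ji})\big],\qquad t=1,\dots,J,
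\end{equation}
and return $f_J$.

\head{Algorithm 1: Nuisance estimates at resolution $k$, from $6J$ batches}
\vspace{-\baselineskip}
\begin{enumerate}
\item Obtain $\hat\mu$, $\hat\rho$, and $\hat w$ from \eqref{rec}, each on its own $J$ batches.
\item On $2J$ further batches, compute second estimates of $\mu$ and $\rho$, and insert them into $T_3$.
\item With this $T_3$, obtain $\hat\omega$ from \eqref{rec} on the last $J$ batches.
\end{enumerate}

\head{Algorithm 2: Confidence interval for $\tau$}
\vspace{-\baselineskip}
\begin{enumerate}
\item Set aside $18J+3$ batches. The other $n'=n-o(n)$ observations form the main sample.
\item For each $k\in\mathcal K$ and both counterfactuals, run Algorithm 1 on three disjoint groups of $6J$ batches. Call the results $\hat\eta_k$, $\hat\eta_k'$, and $\hat\eta_k''$. The same groups serve for all $k$ and both counterfactuals. Let $\hat\phi_k$ be the score $\phi$ evaluated at $\hat\eta_k$.
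\item On two unused batches $\mathcal B'$ and $\mathcal B''$, compute for $l=k,2k,4k,\dots,\bar l$
\[
U_{jkl}=\frac1{N^2}\sum_{i\in\mathcal B'}\sum_{i'\in\mathcal B''}G_j(W_i,\hat\eta_k')\,K_{jl}(Z_{ji},Z_{ji'})\,G_j(W_{i'},\hat\eta_k'').
\]
With $j$ running over the nuisance functions of both counterfactuals, set
\begin{equation}\label{B}
B_k=k^{-2b}+\frac{\sqrt k}n+\sum_j\Big(n^{-1/2}|U_{jkk}|^{1/2}+\sum_l l^{-b}|U_{jkl}|^{1/2}\Big).
\end{equation}
\item Let $\hat\sigma_k$ be the sample standard deviation of $\hat\phi_k$ on the last batch. Let $\hat k$ minimize $z\hat\sigma_k/\sqrt{n'}+\lambda B_k$ over $\mathcal K$, and let $H$ be the minimum.
\item Let $\hat\tau$ be the average of $\hat\phi_{\hat k}$ over the main sample. Report $[\hat\tau-H,\hat\tau+H]$.
\end{enumerate}

The procedure runs in polynomial time and estimates no density. To describe its length, let $e(k)$ be the largest value of $\|(1-\Pi_{jk})(\eta_j-\eta_j^0)\|$ among the nuisance functions of both counterfactuals, and put
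\[
r_n(k)=\frac{\sqrt k}n+\big(k^{-b}+n^{-1/2}\big)\big(k^{-b}+e(k)\big).
\]
The quantity $e(k)$ depends on the actual law and is not an input of the algorithm.

\head{Theorem 1}
For every $b>0$, the interval of Algorithm 2 is honest over $\mathcal P_b$. Moreover,
\[
\inf_{P\in\mathcal P_b}\Pr\nolimits_P\Big(H\leq\frac{z\,\sigma(P)}{\sqrt{n'}}+\lambda^2\min_{k\in\mathcal K}r_n(k)\Big)\to1.
\]
Both statements are uniform in the starting values. See Appendix A.2 for the proof.

\head{Corollary 1}
Fix $0<a\leq b$ and $C_0$. The following holds uniformly over the laws in $\mathcal P_b$ with $e(k)\leq C_0k^{-a}$ for all $k\in\mathcal K$.
\begin{enumerate}
\item[(a)] If $a+b>1/2$, then
\[
\hat\tau=\frac1n\sum_{i=1}^n\phi(W_i)+o_P(n^{-1/2}),\qquad H=\frac{z\sigma}{\sqrt n}+o_P(n^{-1/2}).
\]
\item[(b)] If $a+b\leq1/2$, then $H\leq n^{-(a+b)+o(1)}$ with probability tending to one.
\item[(c)] If $a=b$, then $H\leq z\sigma/\sqrt{n'}+n^{-\kappa(b)+o(1)}$ with probability tending to one.
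\end{enumerate}
See Appendix A.3 for the proof.

\medskip
The condition on $e(k)$ holds if each $\eta_j-\eta_j^0$ either has smoothness ratio at least $a$ or has norm $O(n^{-a})$. Suppose, for example, that the outcome regressions have ratio $b>1/4$ and the propensity scores come from black-box learners. The interval is valid however poor these learners are. It is efficient if they reach the customary rate $n^{-1/4}$.

Part (c) addresses the absence of mediation. If $M\perp D\mid X$ and $E[Y\mid D=d,M,X]$ does not depend on $M$, the two scores in $\delta(d)$ coincide and $\sigma=0$. For $b>1/4$, the interval then shrinks faster than root-$n$. In all cases, the test that rejects when zero lies outside the interval has asymptotic size at most $\alpha$ over the whole composite null $\{P\in\mathcal P_b:\delta(d)=0\}$.

\section{Lower bounds on the length of honest intervals}

In this section, $\tau$ is a natural direct or indirect effect, and $q_M\geq1$ or $|\mathcal L|\geq2$. We define $\mathcal P_b$ with zero starting values, $\epsilon\leq1/4$, and $L\geq4$. Let $\mathcal P_{b,a}$ consist of the laws in $\mathcal P_b$ whose nuisance functions all lie in $\mathcal H(a)$, and set $\mathcal P_{b,0}=\mathcal P_b$.

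We call $P$ \emph{interior} if $\Var(Y\mid D,M,X)$ is bounded away from zero and, for both $d$, we have $2\epsilon\leq\pi_d\leq1/(2\epsilon)$ and the functions $2E[Y\mid D=d,M,X]$ and $1/p_d(X)$ lie in $\mathcal H(b)$. Interior laws include laws with $\sigma=0$ for the indirect effect.

\head{Theorem 2}
Let $\alpha<1/3$ and let $CI_n$ be any sequence of intervals that is honest over $\mathcal P_b$, with length $|CI_n|$.
\begin{enumerate}
\item[(a)] For every interior $P$ there is $c>0$ such that $\liminf_n\Pr_P\big(|CI_n|\geq cn^{-\kappa(b)}\big)>0$.
\item[(b)] For $0\leq a\leq b$ there is $c>0$ such that
\[
\liminf_n\ \sup_{P\in\mathcal P_{b,a}}\Pr\nolimits_P\Big(|CI_n|\geq c\,n^{-\frac{2(a+b)}{1+2(a+b)}}\Big)>0.
\]
\end{enumerate}
See Appendix A.4 for the proof.

\medskip
Part (a) applies even to an interval designed for the particular law $P$. It shows that the exponent in Corollary 1(c) is optimal, in particular at interior laws without mediation. Part (b) with $a=0$ shows that for $b<1/2$, an interval whose length is always of order $n^{-1/2}$ cannot be honest over $\mathcal P_b$. This includes the usual Wald interval with any bounded nuisance estimates. For $1/4<b<1/2$, an interval that is both honest and efficient at smooth laws must therefore widen in response to the data.

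\head{Corollary 2}
Let $a,b>0$ and $\alpha<1/3$. If $b+\min(a,b)>1/2$, one interval, which does not depend on $a$, is honest over $\mathcal P_b$ and efficient uniformly over $\mathcal P_{b,a}$. If $b+\min(a,b)<1/2$, no interval that is honest over $\mathcal P_b$ has length $O_P(n^{-1/2})$ uniformly over $\mathcal P_{b,a}$.

\medskip
The first claim is Corollary 1(a) with $\min(a,b)$ in place of $a$. For $a<b$, the second is Theorem 2(b). For $a\geq b$, we have $b<1/4$, and we apply Theorem 2(a) to the law $P^\circ$ under which $(D,M,X)$ is uniform and $Y$ is an independent fair coin.

\section{Conclusion}

We showed that the bias of an orthogonal estimator of direct and indirect effects can be bounded from the data once one function in each nuisance pair is assumed to be smooth. A smoothness ratio above $1/4$ yields honest intervals that are efficient at favorable distributions, and a ratio below $1/4$ does not. The same intervals are valid over the composite null of no mediation and attain the optimal exponent at its smooth degenerate points.

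The results are asymptotic and concern fixed dimensions. The tuning sequences were chosen to keep the proofs short, and we make no claim about finite-sample performance. We also leave two cases open. One is equality in \eqref{main}. The other is the exact exponent when $a<b$ and $a+b<1/2$, where Corollary 1(b) and Theorem 2(b) differ.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T.\ B., and M.\ Koles\'ar (2021): ``Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness,'' \emph{Econometrica}, 89.

Bei, X., and M.\ Navjeevan (2026): ``Inference under first-order degeneracy,'' arXiv:2602.07377.

Benkeser, D., M.\ Carone, M.\ van der Laan, and P.\ Gilbert (2017): ``Doubly robust nonparametric inference on the average treatment effect,'' \emph{Biometrika}, 104.

Bonvini, M., E.\ H.\ Kennedy, O.\ Dukes, and S.\ Balakrishnan (2024): ``Doubly-robust inference and optimality in structure-agnostic models with smoothness,'' arXiv:2405.08525.

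Cai, T.\ T., and M.\ G.\ Low (2006): ``Adaptive confidence balls,'' \emph{Annals of Statistics}, 34.

Chernozhukov, V., D.\ Chetverikov, M.\ Demirer, E.\ Duflo, C.\ Hansen, W.\ Newey, and J.\ Robins (2018): ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econometrics Journal}, 21.

Farbmacher, H., M.\ Huber, L.\ Laff\'ers, H.\ Langen, and M.\ Spindler (2020): ``Causal mediation analysis with double machine learning,'' arXiv preprint; published in \emph{Econometrics Journal}, 25 (2022).

Gu, Y., Q.\ Yin, T.\ Cai, and J.\ Fan (2026): ``Optimally taming biases in black-box models for efficient semiparametric estimation,'' arXiv:2606.06368.

Hirshberg, D.\ A., and S.\ Wager (2021): ``Augmented minimax linear estimation,'' \emph{Annals of Statistics}, 49.

Imai, K., L.\ Keele, and T.\ Yamamoto (2010): ``Identification, inference and sensitivity analysis for causal mediation effects,'' \emph{Statistical Science}, 25.

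Ingster, Y.\ I., and I.\ A.\ Suslina (2003): \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.

Liu, L., R.\ Mukherjee, W.\ K.\ Newey, and J.\ M.\ Robins (2017): ``Semiparametric efficient empirical higher order influence function estimators,'' arXiv:1705.07577.

Liu, L., R.\ Mukherjee, and J.\ M.\ Robins (2020): ``On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning,'' \emph{Statistical Science}, 35.

Liu, L., R.\ Mukherjee, J.\ M.\ Robins, and E.\ Tchetgen Tchetgen (2021): ``Adaptive estimation of nonparametric functionals,'' \emph{Journal of Machine Learning Research}, 22.

Low, M.\ G.\ (1997): ``On nonparametric confidence intervals,'' \emph{Annals of Statistics}, 25.

Newey, W.\ K., and J.\ M.\ Robins (2018): ``Cross-fitting and fast remainder rates for semiparametric estimation,'' arXiv:1801.09138.

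Pearl, J.\ (2001): ``Direct and indirect effects,'' \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}.

Robins, J.\ M., and S.\ Greenland (1992): ``Identifiability and exchangeability for direct and indirect effects,'' \emph{Epidemiology}, 3.

Robins, J.\ M., L.\ Li, E.\ Tchetgen, and A.\ van der Vaart (2008): ``Higher order influence functions and minimax estimation of nonlinear functionals,'' arXiv:0805.3040.

Robins, J.\ M., and Y.\ Ritov (1997): ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' \emph{Statistics in Medicine}, 16.

Robins, J.\ M., E.\ Tchetgen Tchetgen, L.\ Li, and A.\ van der Vaart (2009): ``Semiparametric minimax rates,'' \emph{Electronic Journal of Statistics}, 3.

Robins, J.\ M., and A.\ van der Vaart (2006): ``Adaptive nonparametric confidence sets,'' \emph{Annals of Statistics}, 34.

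Tchetgen Tchetgen, E.\ J., and I.\ Shpitser (2012): ``Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis,'' \emph{Annals of Statistics}, 40.
\par}

\clearpage
\appendix
\numberwithin{equation}{section}
\noindent{\LARGE\textbf{Appendix}}

\section{Proofs}

In Appendices A.1 and A.2, constants $C$ depend only on $\epsilon,L,b,\alpha,q_X,q_M$, and $|\mathcal L|$, and $n$ exceeds a threshold depending on the same quantities. We write $x\lesssim y$ for $x\leq C(\log n)^Cy$. Thus $x\lesssim y$ implies $x\leq\lambda y/2$, and $x\lesssim k/n$ with $k\in\mathcal K$ implies $x=o(1)$. ``With high probability'' means with probability tending to one, uniformly over $\mathcal P_b$ and the starting values. We repeatedly use the following consequence of Markov's inequality. If each of $O(\log^2n)$ random variables $\xi$ satisfies $E\xi^2\lesssim y_\xi^2$, then with high probability all of them satisfy $|\xi|\lesssim y_\xi$. The symbol $E_W$ denotes expectation over a new observation, with all estimates held fixed.

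\subsection{Properties of the nuisance estimates}

Every cell $Q$ at resolution $k$ has measure of order $1/k$, and $\dim V_{jk}\leq Ck$. By equivalence of norms on polynomials and rescaling,
\begin{equation}\label{cell}
\sup_Q v^2\leq Ck\int_Qv^2\,d\nu,\qquad v\in V_{jk}.
\end{equation}
Hence $K_{jk}$ vanishes across different cells, $|K_{jk}|\leq Ck$, and $\|K_{jk}(x,\cdot)\|^2\leq Ck$ for every $x$. Also, an operator into $V_{jk}$ that acts cell by cell and has $L^2$ operator norm $c$ has sup-norm operator norm at most $Cc$. Applying this to $\Pi_{jk}$ and using Taylor's theorem gives
\begin{equation}\label{approx}
\|(1-\Pi_{jk})f\|_\infty\leq Ck^{-a}\qquad\text{for }f\in\mathcal H(a),\ a\leq b.
\end{equation}

Fix $k\in\mathcal K$. For an estimate $\hat\eta_j$, write $\bar\eta_j=E\hat\eta_j$ and $\zeta_j=\hat\eta_j-\bar\eta_j$. Call it \emph{stable} if
\[
\hat\eta_j-\eta_j^0\in V_{jk},\qquad \|\bar\eta_j\|_\infty\leq C,\qquad E\langle\zeta_j,v\rangle^2\lesssim\|v\|^2/n\quad\text{for all }v\in L^2(\nu).
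\]
Since $\zeta_j\in V_{jk}$, the choice $v=K_{jk}(x,\cdot)$ then gives $E\zeta_j(x)^2\lesssim k/n$ for every $x$.

\head{Lemma 1}
Let $F$ be $\psi$, $T_3$, or one of the $G_j$, and let the estimates entering $F$ be independent and stable. Then $E[F(W,\hat\eta)^2\mid W]\leq C$ for a new observation $W$. For fixed $v\in L^2(\nu)$, the variable $E_W[vF(W,\hat\eta)]$ has mean $E[vF(W,\bar\eta)]$ and variance $\lesssim\|v\|^2/n$. Its terms of degree at least two in the $\zeta_j$ have second moment $\lesssim k\|v\|^2/n^2$.

\step{Proof.} As $F$ is affine in each nuisance function,
\[
F(W,\hat\eta)=\sum_{S\subseteq\{1,2,3,4\}}F_S(W)\prod_{j\in S}\zeta_j(Z_j),
\]
with nonrandom functions $|F_S|\leq C$ and $F_\emptyset=F(\cdot,\bar\eta)$. Independence and the pointwise variance bound give the first claim. The term $S$ contributes $\langle vh_S,\prod_{j\in S}\zeta_j\rangle$ to $E_W[vF]$, where $h_S=(\pi_0+\pi_1)E[F_S\mid M,X]$ is bounded. For nonempty $S$, pick $j\in S$ and condition on the other factors. The contribution has mean zero, and its second moment is
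\[
\lesssim\frac1n\,E\Big\|v\prod_{i\in S\setminus\{j\}}\zeta_i\Big\|^2\lesssim\frac{\|v\|^2}n\Big(\frac kn\Big)^{|S|-1}.
\]
This proves the other claims. \hfill$\square$

\head{Lemma 2}
The four estimates of Algorithm 1 are independent and stable. Their mean errors $R_j=\bar\eta_j-\eta_j$ satisfy $\|R_j\|\leq C(e(k)+k^{-b})$. If $\eta_j-\eta_j^0\in\mathcal H(b)$, then also
\begin{equation}\label{smooth}
\|R_j\|_\infty\leq Ck^{-b},\qquad \|(1-\Pi_{jl})R_j\|\leq Cl^{-b}\quad\text{for }l\geq k.
\end{equation}
With high probability, $\|\hat\eta_j\|_\infty\lesssim1$ for all $j$ and all $k\in\mathcal K$.

\step{Proof.} The estimates use disjoint batches and are therefore independent. Fix $j$ and drop the indices $j$ and $k$. Define functions $\pi$ and $h$ of $Z$ by $E[Av(Z)]=\langle\pi,v\rangle$ and $E_W[Tv(Z)]=\langle h,v\rangle$, and put $\bar h=Eh$. Then $\epsilon\leq\pi\leq1/\epsilon$. We use that
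\begin{equation}\label{Tcond}
\|\bar h\|_\infty\leq C,\qquad E[T^2\mid W]\leq C,\qquad \Var\langle h,v\rangle\lesssim\|v\|^2/n.
\end{equation}
For $j\neq3$ this is immediate, because $T$ is a fixed bounded function. For $j=3$ it follows from Lemma 1, once stability has been shown for $j=1,2$.

\step{Stability:} The operator $\Gamma v=\Pi(\pi v)$ on $V$ is self-adjoint, acts cell by cell, and has spectrum in $[\epsilon,1/\epsilon]$. With $u_t=f_t-\eta^0\in V$, recursion \eqref{rec} reads
\[
u_t=(1-\gamma\Gamma)u_{t-1}+\gamma\Pi(h-\pi\eta^0)+\gamma\xi_t.
\]
Here $\xi_t$ is the batch average in \eqref{rec} minus its expectation given the function $T$ and the earlier batches. Therefore
\begin{equation}\label{solved}
u_t=S_t\Pi(h-\pi\eta^0)+\gamma\sum_{s\leq t}(1-\gamma\Gamma)^{t-s}\xi_s,\qquad S_t=\Gamma^{-1}\{1-(1-\gamma\Gamma)^t\}.
\end{equation}
For large $n$, $1-\gamma\Gamma$ has spectrum in $[0,1-\gamma\epsilon]$, so $S_t$ has norm at most $1/\epsilon$. By \eqref{cell}, $Eu_t=S_t\Pi(\bar h-\pi\eta^0)$ is bounded by $C$ in sup norm.

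Let $\Lambda=\max_{t\leq J}\sup_{\|v\|\leq1}\Var\langle u_t,v\rangle$, which is finite. Then $Ef_t(x)^2\leq C(1+k\Lambda)$ for all $t$ and $x$. For $v\in V$, it follows that
\[
E\langle\xi_t,v\rangle^2\leq\frac1NE\big[v(Z)^2\{T-Af_{t-1}(Z)\}^2\big]\leq\frac CN(1+k\Lambda)\|v\|^2.
\]
The terms in \eqref{solved} are uncorrelated. With \eqref{Tcond}, this gives $\Lambda\lesssim(1+k\Lambda)/n$. Since $k\leq n/\lambda$, the term in $\Lambda$ on the right can be absorbed, and $\Lambda\lesssim1/n$.

\step{Mean error:} Let $\eta^\dagger=\bar h/\pi$ and $f=\eta^\dagger-\eta^0$, which is bounded. As $S_J\Gamma=1-(1-\gamma\Gamma)^J$,
\[
\bar\eta-\eta^\dagger=S_J\Pi\{\pi(f-\Pi f)\}-(f-\Pi f)-(1-\gamma\Gamma)^J\Pi f.
\]
The last operator has norm at most $\exp(-\epsilon\log^2n)\leq k^{-b}$. Thus, in both the $L^2$ norm and the sup norm,
\begin{equation}\label{meanerr}
\|\bar\eta-\eta^\dagger\|\leq C\|(1-\Pi)(\eta^\dagger-\eta^0)\|+Ck^{-b}.
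\end{equation}
For $j\neq3$ we have $\eta^\dagger=\eta_j$, and the bounds on $\|R_j\|$ and $\|R_j\|_\infty$ follow from \eqref{approx}. For $j=3$, the two estimates in $T_3$ are independent, and $E[I'\mid M,X]=\rho E[I\mid M,X]$. Hence
\[
\eta^\dagger=w\,E[I\bar\rho(\mu-\bar\mu)+I'\bar\mu\mid X]=\omega-w\,E[IR_1R_2\mid X].
\]
By Assumption 3, one of $R_1,R_2$ is at most $Ck^{-b}$ in sup norm, and the other is bounded. So $\|\eta^\dagger-\omega\|_\infty\leq Ck^{-b}$, and \eqref{meanerr} holds with $\omega$ in place of $\eta^\dagger$. For every $j$, the second part of \eqref{smooth} follows from \eqref{approx} and $\bar\eta_j-\eta_j^0\in V_{jk}\subseteq V_{jl}$.

\step{Sup norm:} Since $N/k$ exceeds every power of $\log n$, Chernoff's inequality shows that with high probability each batch has at most $CN/k$ observations in each cell, for all $k\in\mathcal K$. On this event, the batch version $\hat\Gamma_t$ of $\Gamma$ is positive semidefinite and has norm at most $C$, by \eqref{cell}. Thus $1-\gamma\hat\Gamma_t$ is a contraction on each cell. By \eqref{rec}, $u_t-(1-\gamma\hat\Gamma_t)u_{t-1}$ has sup norm at most $C\gamma(1+\|T\|_\infty)$. Summing the $L^2$ norms on each cell and applying \eqref{cell} gives $\|u_J\|_\infty\leq CJ\gamma(1+\|T\|_\infty)$. Apply this first for $j\neq3$ and then for $j=3$. \hfill$\square$

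\subsection{Proof of Theorem 1}

Let $\tau_k=E_W[\hat\phi_k(W)]$. We first show that with high probability,
\begin{equation}\label{key}
|\tau_k-\tau|\lesssim B_k\lesssim r_n(k)\qquad\text{for all }k\in\mathcal K.
\end{equation}
It suffices to treat one counterfactual $\Psi$ and add the two bounds.

\step{Bias at the mean estimates:} From \eqref{G}, with $G_j$ evaluated at $\bar\eta$,
\begin{align*}
E[G_1\mid M,X]&=-\bar wR_2\,E[I\mid M,X], & E[G_2\mid M,X]&=-\bar wR_1\,E[I\mid M,X],\\
E[G_3\mid X]&=-R_4\,E[I'\mid X], & E[G_4\mid X]&=-E[IR_1R_2+I'R_3\mid X].
\end{align*}
Let $g_j$ be $E[G_j(W,\bar\eta)\mid Z_j]$ times the density of $Z_j$. By Lemma 2,
\begin{equation}\label{gbound}
\|g_j\|_\infty\leq C,\qquad \|g_j\|\leq C(e(k)+k^{-b}).
\end{equation}
Since $\psi=wG_4+\omega$ and $E[wI'\mid X]=1$,
\[
E\psi(W,\bar\eta)-\Psi=-E[\bar wIR_1R_2]-E[I'R_3R_4].
\]
Each of the two terms can be written in two ways:
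\begin{align*}
-E[\bar wIR_1R_2]&=\langle g_1,R_1\rangle=\langle g_2,R_2\rangle,\\
-E[I'R_3R_4]&=\langle g_3,R_3\rangle=\langle g_4,R_4\rangle+E[IR_1R_2R_4].
\end{align*}
In each line, take the expression whose index $j$ satisfies Assumption 3. If this is $j=4$, the triple product is at most $Ck^{-2b}$, because \eqref{smooth} applies to $R_4$ and to one of $R_1,R_2$. For the chosen $j$, decompose
\[
R_j=\Pi_{jk}R_j+\sum_{l=2k,4k,\dots,\bar l}(\Pi_{jl}-\Pi_{j,l/2})R_j+(1-\Pi_{j\bar l})R_j.
\]
By \eqref{smooth}, the piece at resolution $l$ lies in $V_{jl}$ and has norm at most $Cl^{-b}$. The last piece has norm at most $Cn^{-2b}\leq Ck^{-2b}$. With $x_{jkl}=\|\Pi_{jl}g_j\|$, we obtain
\begin{equation}\label{bias}
|E\psi(W,\bar\eta)-\Psi|\leq Ck^{-2b}+C\sum_j\sum_l l^{-b}x_{jkl}.
\end{equation}
The right side does not depend on which functions are the smooth ones.

\step{Fluctuation of the estimates:} The part of $E_W\psi(W,\hat\eta_k)-E\psi(W,\bar\eta)$ that is linear in the $\zeta_j$ equals $\sum_j\langle g_j,\zeta_j\rangle=\sum_j\langle\Pi_{jk}g_j,\zeta_j\rangle$. By stability and Lemma 1 with $v=1$, with high probability and for all $k$,
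\begin{equation}\label{fluct}
|E_W\psi(W,\hat\eta_k)-E\psi(W,\bar\eta)|\lesssim n^{-1/2}\sum_jx_{jkk}+\sqrt k/n.
\end{equation}

\step{Estimation of the norms $x_{jkl}$:} We have $U_{jkl}=\langle\hat g',\hat g''\rangle$, where
\[
\hat g'=\frac1N\sum_{i\in\mathcal B'}K_{jl}(\cdot,Z_{ji})\,G_j(W_i,\hat\eta_k')
\]
and $\hat g''$ is an independent copy. By Lemma 1, $E\hat g'=\Pi_{jl}g_j$. For $v\in V_{jl}$, the law of total variance and Lemma 1 give
\[
\Var\langle\hat g',v\rangle\leq\frac1NE\big[v(Z_j)^2G_j(W,\hat\eta_k')^2\big]+\Var\big(E_W[vG_j(W,\hat\eta_k')]\big)\lesssim\frac{\|v\|^2}n.
\]
This holds for every $l$, including $l>n$. The covariance operator $\Sigma$ of $\hat g'$ thus has norm $\lesssim1/n$ and rank at most $Cl$. Consequently $EU_{jkl}=x_{jkl}^2$ and
\[
\Var U_{jkl}=2\langle\Pi_{jl}g_j,\Sigma\,\Pi_{jl}g_j\rangle+\operatorname{tr}\Sigma^2\lesssim\frac{x_{jkl}^2}n+\frac l{n^2}.
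\]
There are $O(\log^2n)$ triples $(j,k,l)$. With high probability, all of them satisfy $|U_{jkl}-x_{jkl}^2|\lesssim x_{jkl}/\sqrt n+\sqrt l/n$, and therefore
\begin{equation}\label{twoside}
x_{jkl}\lesssim|U_{jkl}|^{1/2}+\frac{l^{1/4}}{\sqrt n},\qquad |U_{jkl}|^{1/2}\lesssim x_{jkl}+\frac{l^{1/4}}{\sqrt n}.
\end{equation}
The function $l\mapsto l^{1/4-b}$ is monotone. For $k\leq l\leq\bar l\leq2n^2$, this implies
\begin{equation}\label{quarter}
\frac{l^{1/4-b}}{\sqrt n}\leq\frac{k^{1/4-b}}{\sqrt n}+Cn^{-2b}\leq C\Big(k^{-2b}+\frac{\sqrt k}n\Big).
\end{equation}
Inserting the first part of \eqref{twoside} into \eqref{bias} and \eqref{fluct}, and using \eqref{quarter}, gives $|\tau_k-\tau|\lesssim B_k$. Inserting the second part into \eqref{B}, and using \eqref{gbound} and \eqref{quarter}, gives $B_k\lesssim r_n(k)$. This proves \eqref{key}.

\step{Standard deviations:} Let $\sigma_k^2$ be the variance of $\hat\phi_k(W)$ given the estimates. By Lemma 2, with high probability $\|\hat\phi_k\|_\infty\lesssim1$ for all $k$. Given such estimates, $\hat\sigma_k^2$ has mean $\sigma_k^2$ and variance $\lesssim\sigma_k^2/N$. If $\sigma_k>0$, then $|\hat\sigma_k-\sigma_k|\leq|\hat\sigma_k^2-\sigma_k^2|/\sigma_k$, and if $\sigma_k=0$, then $\hat\sigma_k=0$. Moreover, on the same event the score is Lipschitz in the nuisance values with a constant $\lesssim1$, and $E\|\zeta_j\|^2\lesssim k/n$. Hence, with high probability and for all $k$,
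\begin{equation}\label{sd}
|\hat\sigma_k-\sigma_k|\lesssim n^{-1/2},\qquad |\sigma_k-\sigma|\leq\|\hat\phi_k-\phi\|_{L^2(P)}\lesssim e(k)+k^{-b}+\sqrt{k/n}.
\end{equation}

\step{Coverage:} Condition on all batches and assume the high-probability events above. Then $\hat k$ and $H$ are fixed. As $B_k\geq1/n$, \eqref{key} and \eqref{sd} imply
\[
|\tau_{\hat k}-\tau|+z|\hat\sigma_{\hat k}-\sigma_{\hat k}|/\sqrt{n'}\leq\lambda B_{\hat k}/2.
\]
The interval can therefore miss $\tau$ only if
\[
|\hat\tau-\tau_{\hat k}|>\frac{z\sigma_{\hat k}}{\sqrt{n'}}+\frac\lambda{2n}.
\]
Here $\hat\tau-\tau_{\hat k}$ is an average of $n'$ independent centered variables with variance $\sigma_{\hat k}^2$ and absolute value $\lesssim1$. If $\sigma_{\hat k}^2\geq\lambda/n$, the Berry--Esseen error is $\lesssim\lambda^{-1/2}$, so the probability of the last event is at most $\alpha+o(1)$. If $\sigma_{\hat k}^2<\lambda/n$, Chebyshev's inequality bounds it by $C/\lambda$. This proves honesty.

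\step{Length:} By \eqref{key} and \eqref{sd}, for every $k\in\mathcal K$,
\[
H\leq\frac{z\hat\sigma_k}{\sqrt{n'}}+\lambda B_k\leq\frac{z\sigma}{\sqrt{n'}}+\lambda^2r_n(k).
\]
Minimizing over $k$ completes the proof. \hfill$\square$

\subsection{Proof of Corollary 1}

Constants may now also depend on $C_0$. We have $\sigma\leq C$ and, since $a\leq b$,
\[
r_n(k)\leq C\big(\sqrt k/n+k^{-(a+b)}+k^{-a}n^{-1/2}\big).
\]
For (b), take $k$ of order $n/\lambda$. This also covers (c) when $b\leq1/4$. For (c) with $b>1/4$, take $k$ of order $n^{2/(1+4b)}$. Then $n^{-1/2}\leq Ck^{-b}$, and $\sqrt k/n$ and $k^{-2b}$ are both of order $n^{-\kappa(b)}$.

For (a), choose $u<1$ with $u(a+b)>1/2$ and take $k$ of order $n^u$. Then $r_n(k)\leq Cn^{-1/2-c}$ for some $c>0$, so $H\leq z\sigma/\sqrt n+o(n^{-1/2})$ with high probability. In particular, $B_{\hat k}\leq C/(\lambda\sqrt n)$. By \eqref{key}, $\tau_{\hat k}-\tau=o_P(n^{-1/2})$. Since $\hat k^{-2b}\leq B_{\hat k}$, we also have $n^{1/(4b)}\leq\hat k\leq n/\lambda$. Thus \eqref{sd} yields $\|\hat\phi_{\hat k}-\phi\|_{L^2(P)}=o_P(1)$ and $\hat\sigma_{\hat k}=\sigma+o_P(1)$. The latter gives the matching lower bound on $H$. By the former and Chebyshev's inequality given the batches, $\hat\tau$ differs from the main-sample average of $\phi$ by $o_P(n^{-1/2})$. As $n'/n\to1$, the same holds for the full-sample average. \hfill$\square$

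\subsection{Proof of Theorem 2}

A natural effect involves exactly one counterfactual $\Psi_{dd'}$ with $d'=1-d$. Fix this pair. The other counterfactual is $\Psi_{dd}$ or $\Psi_{d'd'}$. Constants may now depend on the law $P$ being perturbed, but not on the small number $c_0>0$ below.

\step{Perturbations:} Divide the continuous coordinates of $(M,X)$ into $k$ congruent cubes. On cube $s$, place a translated and dilated copy $\chi_s$ of one nonzero smooth bump with support inside the cube. Choose the bump so that $|\chi_s|\leq1$ and $\chi_s(\cdot,x)$ integrates to zero over $\mathcal M$ for every $x$. If $q_M\geq1$, make it odd in one continuous mediator coordinate. Otherwise, give it opposite signs at two mediator values and let it vanish at the others. Then $\|\chi_s\|^2$ is the same for all $s$ and of order $1/k$. For signs $\xi\in\{-1,1\}^k$, put $\chi_\xi=\sum_s\xi_s\chi_s$. For each fixed $a>0$, its H\"older norm of order $aq_1$ is at most $Ck^a$.

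Let $P$ be interior, $0\leq t_1\leq c_0$, and $0\leq t_2\leq c_0k^{-b}$. Define $P_\xi$ by
\[
\frac{dP_\xi}{dP}=1+\sum_s\xi_sh_s,\qquad h_s=t_1\frac{I'\chi_s}{\pi_{d'}}+t_2\frac{I\chi_s\,(Y-\mu)}{\Var(Y\mid D=d,M,X)}.
\]
For small $c_0$, this is a probability law. It replaces $\pi_{d'}$ by $\pi_{d'}+t_1\chi_\xi$ and $\mu$ by $\mu+t_2\chi_\xi$. It leaves unchanged $\pi_d$, the outcome law given $(D=d',M,X)$, and the law of $(D,X)$. Both outcome regressions and both inverse treatment probabilities therefore stay in $\mathcal H(b)$, and $P_\xi\in\mathcal P_b$.

We have $\Psi_{dd'}=\int w\mu\,\pi_{d'}\,d\nu$, and the other counterfactual involves only one perturbed factor. Hence
\begin{equation}\label{sep}
\tau(P_\xi)-\tau(P)=\pm\{\beta+\ell(\xi)\},\qquad \beta=t_1t_2\int w\sum_s\chi_s^2\,d\nu\geq t_1t_2/C,
\end{equation}
where $\ell$ is linear in $\xi$ and the sign depends only on the effect.

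\step{Part (a):} The $h_s$ have mean zero and disjoint supports, and $v_s=E_Ph_s^2\leq C(t_1^2+t_2^2)/k$. Let $\bar P$ be the average of $P_\xi^n$ over $\xi$. With independent uniform sign vectors $\xi$ and $\xi'$,
\[
E_P\Big(\frac{d\bar P}{dP^n}\Big)^2=E\Big(1+\sum_s\xi_s\xi_s'v_s\Big)^n\leq\prod_s\cosh(nv_s)\leq\exp\Big\{\frac{Cn^2(t_1^2+t_2^2)^2}k\Big\}.
\]
If $b\geq1/4$, take $k$ of order $n^{2/(1+4b)}$ and $t_1=t_2=c_0k^{-b}$. If $b<1/4$, take $k$ of order $n^2$, $t_1=c_0$, and $t_2=c_0k^{-b}$. In both cases the exponent is at most $Cc_0^4$, and $\beta\geq c_0^2n^{-\kappa(b)}/C$. The total variation distance between $\bar P$ and $P^n$ is thus at most $Cc_0^2$.

By \eqref{sep} and the symmetry $\xi\mapsto-\xi$, at least half of the sign vectors satisfy $|\tau(P_\xi)-\tau(P)|\geq\beta$. By honesty, with $\bar P$-probability at least $(1-\alpha)/2-o(1)$, the interval contains a point at distance at least $\beta$ from $\tau(P)$. With $P^n$-probability at least $1-\alpha-o(1)$, it contains $\tau(P)$. Therefore
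\[
\Pr\nolimits_P(|CI_n|\geq\beta)\geq(1-3\alpha)/2-Cc_0^2-o(1),
\]
which stays positive for small $c_0$.

\step{Part (b):} Perturb $P^\circ$, for which $\pi_0=\pi_1=\mu=1/2$ and $w=2$. Take $k$ of order $n^{2/(1+2(a+b))}$ and $t_1=c_0k^{-a}$. Let $P_\xi^0$ use $t_2=0$, and let $P_\xi^1$ use $t_2=c_0k^{-b}$. Under $P_\xi^0$, all nuisance functions are constant except $\rho=1+2t_1\chi_\xi$. Thus $P_\xi^0\in\mathcal P_{b,a}$ for small $c_0$, and $\tau(P_\xi^0)=0$. In \eqref{sep} we now have $\ell=0$. So $\tau(P_\xi^1)$ does not depend on $\xi$ and has absolute value $\beta\geq c_0^2k^{-(a+b)}/C$.

We compare the two mixtures over $\xi$ of the $n$-fold products. Let $\mathcal D$ consist of all treatment indicators and all observations with $D=d'$. The pair $(\xi,\mathcal D)$ has the same law in both mixtures. Since the bumps have disjoint supports, the likelihood of $\mathcal D$ factorizes over $s$. The signs are therefore independent given $\mathcal D$, with means $m_s$, say.

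Fix the other signs, and let $Q_+$ and $Q_-$ be the laws of $\mathcal D$ for $\xi_s=1$ and $\xi_s=-1$. The conditional expectation of $m_s^2$ is
\[
\frac12\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}\leq\int\big(\sqrt{dQ_+}-\sqrt{dQ_-}\big)^2\leq\frac{Cnt_1^2}k,
\]
by subadditivity of the squared Hellinger distance over independent observations.

Given $\mathcal D$, the remaining observations have law $P^\circ(\cdot\mid D=d)$ in the first mixture. In the second, given also $\xi$, each has likelihood ratio $1+4t_2\chi_\xi(Y-1/2)$. Put $v=4t_2^2\|\chi_s\|^2\leq Ct_2^2/k$. We repeat the second-moment calculation of part (a), now drawing $\xi$ and $\xi'$ independently from their law given $\mathcal D$. As $\xi_s\xi_s'$ has mean $m_s^2$, Hoeffding's lemma bounds the conditional chi-square divergence by $e^{\Xi}-1$, where
\[
\Xi=nv\sum_sm_s^2+\frac{n^2kv^2}2,\qquad E\,\Xi\leq\frac{Cn^2(t_1^2t_2^2+t_2^4)}k\leq Cc_0^4.
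\]
The last step uses $t_2\leq t_1$. The total variation distance between the mixtures is at most
\[
E\min\big\{1,(e^{\Xi}-1)^{1/2}\big\}\leq C\,E\,\Xi^{1/2}\leq Cc_0^2.
\]
Under the first mixture, an honest interval thus contains both $0$ and $\tau(P_\xi^1)$ with probability at least $1-2\alpha-Cc_0^2-o(1)$. For at least one $\xi$, the same bound holds under $P_\xi^0$. On this event the length is at least $\beta$, which is of order $n^{-2(a+b)/(1+2(a+b))}$. \hfill$\square$

\end{document}
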